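# The Parametric Inverse Maximum Flow Problem Considering $l_\infty$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible flow $f$ in a network with $n$ nodes and $m$ arcs is scaled by a factor $\theta\in(0,1]$, and the capacities are modified as little as possible so that $\theta f$ becomes a maximum flow. No limit is imposed on the allowed changes. Under $l_1$ norm one cut is optimal for all $\theta$. Under $l_\infty$ norm we prove that the optimal value has at most $m(n-1)$ breakpoints. This is almost tight: for every $\varepsilon>0$ and all large $m\ge n$ there are acyclic networks, with parallel arcs allowed, having $m\cdot n^{1-\varepsilon}$ breakpoints. If the lower bounds for the flow can also be modified, the bound $m(n-1)$ fails. For large $n\le m\le n^{5/4}$ there are then networks without parallel arcs having $m^{2-\varepsilon}$ breakpoints, against an upper bound of $O(m^2)$. Both constructions come from a nearly quadratic lower bound for parametric bottleneck paths in directed graphs. An $O(m^{2+\varepsilon}n^{0.372})$ algorithm for finding all the breakpoints is also presented.

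**Keywords.** Inverse combinatorial optimization, maximum flow, parametric optimization, bottleneck path, line arrangement.

**Mathematics Subject Classification.** 90C27, 90C31, 90C35, 52C30.

## 1. Introduction

In the inverse maximum flow problem a feasible flow is given, and the cheapest change of the capacities that makes it maximum is sought. Under $l_1$ norm the problem reduces to a minimum cut problem, as shown by Yang *et al.* [14] and, with lower bounds for the flow, by Deaconu [4]. The $l_\infty$ problem (denoted IMF∞) was solved by Deaconu [3] in $O(m\log n)$ time. His algorithm also solves, in the same time, the version in which the lower bounds can be modified (denoted IMF∞2). For a single flow, then, the two $l_\infty$ problems look alike and both are easy.

Suppose that the routing pattern $f$ is known but the load is not, so that the flow is $\theta f$ for some $\theta\in(0,1]$. How often does the answer change as $\theta$ varies? We know of no previous study of this question. Under $l_1$ norm the optimal cut never has to change. We show that under $l_\infty$ norm nearly quadratically many cuts can be needed, and that IMF∞ and IMF∞2 behave differently.

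The closest earlier work concerns the parametric bottleneck path problem, in which the weight of every edge is a linear function of $\theta$. In undirected graphs the optimal value has $O(mn^{1/3})$ breakpoints, by the bound of Dey [5] for parametric spanning trees. Eppstein [8, Sect. 6] records this fact together with the lower bound $\Omega(m\alpha(n))$ from [7], where $\alpha$ is the inverse Ackermann function, and asks for a stronger lower bound. We prove that directed acyclic graphs can have $m^{2-\varepsilon}$ breakpoints, even with only $m^{4/5}$ nodes. So the undirected upper bound does not extend to directed graphs. The undirected question itself is not addressed here.

The graph of a bottleneck function is a monotone path in an arrangement of lines. Matoušek [12] constructed such paths with $\Omega(m^{5/3})$ turns on $m$ lines, and Balogh *et al.* [1] reached $m^{2-O(1/\sqrt{\log m})}$ turns. From this work we borrow the idea of letting many translated copies of a configuration share their lines. A long path is not enough for our purpose, because it must also be the bottleneck function of a small graph. The construction of this graph is the main step of the paper.

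The following table gives our bounds for the largest possible number of breakpoints. It refers to zero initial lower bounds and unrestricted changes. The lower estimates hold for every $\varepsilon>0$ and all $m\ge n\ge n_0(\varepsilon)$.

| Problem | At least | At most |
|---|---|---|
| IMF∞ | $m\cdot n^{1-\varepsilon}$ | $m(n-1)$ |
| IMF∞2 | $m\cdot\min\{m,n^{5/4}\}^{1-\varepsilon}$ | $2m\cdot\min\{2m,n^2\}$ |

Parallel arcs are allowed. They are not needed in the first row when $m=n$, nor in the second row when $m\le n^{5/4}$.

In Section 2 the parametric problems are introduced and the upper bounds are proved. Section 3 contains the algorithm and Section 4 a numerical example. In Section 5 graphs with many bottleneck breakpoints are constructed. They give the lower bound for IMF∞ in Section 6 and the one for IMF∞2 in Section 7.

## 2. The parametric IMF∞ problem

Let $G=(N,A,c,s,t)$ be a network with $n$ nodes and $m$ arcs, and let $f$ be a feasible flow of value $v(f)$. The lower bounds are zero, so $\theta f$ is feasible for every $\theta\in(0,1]$. The parametric IMF∞ problem is to determine the function

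$$d_1(\theta)=\min\{\|c-\bar c\|_\infty \mid \theta f \text{ is a maximum flow for the capacities } \bar c\}.\tag{1}$$

The parametric IMF∞2 problem is to determine

$$d_2(\theta)=\min\{\max\{\|\bar l\|_\infty,\|c-\bar c\|_\infty\} \mid \theta f \text{ is a maximum flow for the bounds } \bar l,\bar c\}.\tag{2}$$

We write $d$ for either function.

Every arc $a=(x,x')$ gives a *forward* residual arc $(x,x')$ of *price* $c(a)-\theta f(a)$. If $f(a)>0$, it also gives a *backward* residual arc $(x',x)$. The price of the backward arc is $\infty$ in IMF∞ and $\theta f(a)$ in IMF∞2. The price of a residual arc $e$ is denoted $w_e(\theta)$.

A *cut* is a set $S\subset N$ with $s\in S$ and $t\notin S$. Its *cost* $g_S(\theta)$ is the greatest price of a residual arc leaving $S$. We assume that $t$ is accessible from $s$ by residual arcs, since otherwise $d=0$. We also assume that some cut has finite cost, since otherwise IMF∞ has no solution for any $\theta$.

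The following lemma underlies the algorithm in [3].

**Lemma 2.1** (cuts and paths)**.** *We have*

$$d(\theta)=\min_S g_S(\theta)=\max_P\min_{e\in P}w_e(\theta),\tag{3}$$

*where $P$ ranges over the simple paths from $s$ to $t$ formed by residual arcs.*

*Proof.* A feasible flow is maximum if and only if, for some cut $S$, it equals the upper bound on all arcs leaving $S$ and the lower bound on all arcs entering $S$. For a fixed $S$, the cheapest modification moves exactly these bounds to the value of the flow. The sizes of the changes are the prices of the residual arcs leaving $S$, with $\infty$ standing for a forbidden change. This proves the first equality. The second is the bottleneck duality of Edmonds and Fulkerson [6]. □

Under $l_1$ norm the prices are added instead. A cut of finite cost and of capacity $c(S)$ then costs $c(S)-\theta v(f)$. So the same cut is optimal for all $\theta$, and the optimal value is linear.

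Under $l_\infty$ norm, (3) shows that $d$ is continuous and piecewise linear. A *breakpoint* is a value $\theta\in(0,1)$ at which the slope of $d$ changes. It is *convex* if the slope increases.

For IMF∞ we bound the number of breakpoints by a forest argument, of the kind used for parametric spanning trees since Gusfield [11].

**Theorem 2.2** (upper bounds)**.** *The function $d_1$ has at most $m(n-1)$ breakpoints. The function $d_2$ has at most $2m\cdot\min\{2m,n^2\}$ breakpoints.*

*Proof.* On a small interval on either side of a breakpoint, the order of the prices is constant. On each of these two intervals we therefore have $d=g_S=w_e$ for a fixed cut $S$ and a fixed residual arc $e$ leaving $S$. We charge the breakpoint to the price function with the greater slope. We record the pair $(S,e)$ from the side with the smaller slope.

Let $\theta_1<\dots<\theta_p$ be the breakpoints charged to a price function $\ell$, with recorded pairs $(S_i,e_i)$. By continuity,
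$$g_{S_i}(\theta_i)=w_{e_i}(\theta_i)=\ell(\theta_i).$$
The function $w_{e_j}-\ell$ is strictly decreasing and vanishes at $\theta_j$. So, for $i<j$,
$$w_{e_j}(\theta_i)>\ell(\theta_i)=g_{S_i}(\theta_i).$$
It follows that $e_j$ does not leave $S_i$, while $e_i$ does. Hence $e_1,\dots,e_p$ join distinct ordered pairs of nodes, and $p\le\min\{2m,n^2\}$. There are at most $2m$ price functions, which proves the bound for $d_2$.

In IMF∞ there are at most $m$ finite price functions, and none has positive slope. Each $w_{e_j}$ thus has negative slope, so $e_j$ is a forward arc with positive flow. Its backward arc has infinite price, and therefore $e_j$ does not enter any $S_i$.

Suppose that some of the arcs $e_1,\dots,e_p$ form a cycle when orientations are ignored, and let $i$ be the least index on this cycle. Then $e_i$ is the only arc of the cycle with exactly one end in $S_i$, which is impossible. So these arcs form a forest, and $p\le n-1$. □

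## 3. Algorithm for the parametric problem

The order of the prices changes $O(m^2)$ times, so repeated use of the algorithm from [3] finds $d$ in $O(m^3\log n)$ time. We do better by dividing the $(\theta,y)$ plane and contracting the graph in each part. This is similar to the sparsification used in [9] for spanning trees.

An arc $e$ is *open* at the point $(\theta,y)$ if $w_e(\theta)>y$. By (3), $d(\theta)>y$ if and only if $t$ is accessible from $s$ by open arcs. An arc *crosses* a triangle if the line $y=w_e(\theta)$ meets the interior of the triangle.

Two known results are used, with arithmetic operations counted at unit cost.

* There is an absolute constant $C_0$ with the following property [2]. For every fixed $r\ge2$, given $k$ lines, a triangle can be cut in $O(k)$ time into at most $C_0r^2$ triangles whose interiors are each met by at most $k/r$ of the lines. Coinciding lines may be counted with multiplicity, by translating them infinitesimally.
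* If $n\times n$ matrices can be multiplied in $O(n^\omega)$ time, where $\omega>2$, then transitive closures can be found in $O(n^\omega)$ time [10]. One can take $\omega=2.372$ [13].

We delete the isolated nodes other than $s$ and $t$, and choose $Y$ greater than all finite prices on $[0,1]$. The rectangle $[0,1]\times[0,Y]$ is cut into two triangles. For each of them the following procedure is called. Initially $B$ is the set of residual arcs of finite price, and $H$ is the graph on $N$ formed by the arcs of infinite price.

```
Procedure SPLIT(Δ, B, H);
   If B = ∅ then
      If t is accessible from s in H then mark Δ; endif;
   else
      Cut Δ into at most C₀·r² triangles, each crossed
       by at most |B|/r arcs of B;
      For each of these triangles Δ' do
         B' := the arcs of B that cross Δ';
         H' := the transitive closure of H together with the
               arcs of B − B' that are open inside Δ';
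         Restrict H' to s, t and the ends of the arcs of B';
         SPLIT(Δ', B', H');
      endfor;
   endif;
```

The output is the upper envelope of the marked triangles, taken to be $0$ where there is no marked triangle.

**Theorem 3.1** (correctness and complexity of the algorithm)**.** *For every $\varepsilon>0$ the constant $r$ can be chosen so that the algorithm finds $d_1$, or $d_2$, in $O(m^{2+\varepsilon}n^{\omega-2})$ time.*

*Proof.* In every call, $B$ contains all the arcs that cross $\Delta$, and $H$ contains $s$, $t$ and the ends of the arcs of $B$. Moreover, accessibility between nodes of $H$ is the same as accessibility by the residual arcs outside $B$ that are open inside $\Delta$. This holds initially. It is preserved because the arcs added to $H$ have both ends in $H$.

When $B=\emptyset$, the triangle is therefore marked if and only if $d(\theta)>y$ in its interior. Since $d$ is continuous, the output is $d$.

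At depth $i$ there are $O((C_0r^2)^i)$ calls, each with $|B|\le k_i=2m/r^i$. For $k_i\ge1$, the work in one call is
$$O(k_i+\min\{n,k_i\}^\omega)=O(k_i^2n^{\omega-2}).$$
So depth $i$ takes $O(C_0^im^2n^{\omega-2})$ time. The depth is at most $1+\log_r(2m)$. We choose $r$ with $\log_rC_0\le\varepsilon/2$. Then the recursion stays within the stated time and produces $O(m^{2+\varepsilon/2})$ triangles. Their interiors are disjoint, so a plane sweep finds the envelope with only an extra logarithmic factor. □

## 4. Numerical example

Let $N=\{1,2,3,4\}$, $s=1$ and $t=4$, with the following data.

| Arc | (1,2) | (1,3) | (2,3) | (2,4) | (3,4) |
|---|---|---|---|---|---|
| $c$ | 7 | 6 | 9 | 9 | 5 |
| $f$ | 6 | 0 | 2 | 4 | 2 |

The cuts $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ cost $\max\{7-6\theta,6\}$, $9-2\theta$ and $9-4\theta$, respectively. The arc $(2,3)$ brings flow into the cut $\{1,3\}$. This cut costs $\infty$ in IMF∞ and $\max\{7-6\theta,5-2\theta\}$ in IMF∞2. Hence

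$$d_1(\theta)=\begin{cases}7-6\theta,&\theta\le1/6\\ 6,&1/6\le\theta\le3/4\\ 9-4\theta,&\theta\ge3/4,\end{cases}\qquad d_2(\theta)=\begin{cases}7-6\theta,&\theta\le1/2\\ 5-2\theta,&\theta\ge1/2.\end{cases}$$

The function $d_1$ is neither convex nor concave. Under $l_1$ norm the optimal values of the two problems are $13-6\theta$ and $12-6\theta$.

## 5. Graphs with many breakpoints

Let $\Gamma$ be a directed graph with a source $s_0$, a sink $t_0$ and a linear weight $w_e(\theta)$ on every arc. Its *bottleneck function* is
$$W(\theta)=\max_P\min_{e\in P}w_e(\theta),$$
where $P$ ranges over the paths from $s_0$ to $t_0$. In this section $\theta$ is any real number. Open arcs are defined as in Section 3. So giving an arc a weight is the same as choosing the half-plane, below a line, in which it is open.

**Theorem 5.1** (parametric bottleneck paths)**.** *For every $\varepsilon>0$ there is a constant $C$ such that, for every sufficiently large integer $E$, there is an acyclic graph $\Gamma$ without parallel arcs with these properties:*

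1. *it has at most $E$ arcs and at most $E^{4/5}$ nodes;*
2. *its weights have rational coefficients and at most $C$ different slopes;*
3. *its bottleneck function has at least $E^{2-\varepsilon}$ convex breakpoints.*

The idea is to construct many points, each described by a word $(q_1,q_2,\dots)$, and a graph that reads these words. Two half-planes can check the letter $q_r$, provided that two projections of the earlier letters are known. Each projection takes only about the square root of the possible number of values. The graph never holds both projections at the same node. It recomputes each of them when it is needed.

### 5.1. The points

Let $J,k\ge1$ and $M\ge2$ be integers, and put
$$R=J(3J+1),\qquad K=(2M)^{k+3^R},\qquad \beta_r=M^{3^r}\quad(0\le r\le R).$$

There are *levels* $r=1,\dots,R+1$. A level is *large* if $3J+1$ divides $r$, and *small* otherwise. The large levels serve to reduce the number of nodes. We put
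$$(\sigma_r,\kappa_r)=(1,1)\ \text{ on small levels},\qquad(\sigma_r,\kappa_r)=(2J,J)\ \text{ on large levels}.$$

We use the coordinates $(u,v)$ defined by $\theta=u+v$ and $y=v-u$. For $1\le r\le R$, let
$$Q_r=\Big\{\Big(\sum_{j=0}^{\sigma_rk-1}a_j\beta_r^{2j},\ \sum_{j=0}^{\sigma_rk-1}a'_j\beta_r^{2j+1}\Big)\ \Big|\ a_j,a'_j\in\{0,\dots,M-1\}\Big\}.$$
Let $Q_{R+1}=\{(0,0),(1,1),(2,2)\}$. Then $|Q_r|=M^{2\sigma_rk}$ for $r\le R$, and $|Q_r|\le K^{2\sigma_r}$ for all $r$. The form $\theta=u+v$ is injective on each $Q_r$.

To level $r$ we attach two linear forms,
$$\lambda_r^+=bu+v,\qquad\lambda_r^-=-(u+bv),\qquad\text{where } b=\beta_{r-1}.$$
We have $2\lambda_r^\pm=\pm(b+1)\theta-(b-1)y$. So every set $\{\lambda_r^\pm>\xi\}$ is the half-plane below a line of slope $\pm(b+1)/(b-1)$.

**Lemma 5.2** (separation and projections)**.**

*(a) If $q,q'\in Q_r$ and both $\lambda_r^+(q'-q)\ge0$ and $\lambda_r^-(q'-q)\ge0$, then $q=q'$.*

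*(b) If $i<r$, then each of $\lambda_r^+$ and $\lambda_r^-$ takes at most $K^{\sigma_i}$ values on $Q_i$.*

*Proof.* (a) This is clear for $r=R+1$. Let $r\le R$ and $q'-q=(u,v)\ne0$. Write $u+v=\sum_jz_j\beta_r^j$, where the $z_j$ are the differences of the digits, so $|z_j|\le M-1$. Let $h$ be the greatest index with $z_h\ne0$.

Both $bu+v$ and $u+bv$ have the form $\sum_j\tau_jz_j\beta_r^j$ with $\tau_j\in\{1,b\}$. Since $M\le b$ and $\beta_r=b^3$, the terms with $j<h$ have total absolute value at most
$$b(M-1)\frac{\beta_r^h-1}{\beta_r-1}<\beta_r^h.$$
So both numbers are nonzero and have the sign of $z_h$. Thus $\lambda_r^+(q'-q)$ and $\lambda_r^-(q'-q)$ have strictly opposite signs.

(b) We have $b=\beta_i^g$, where $g=3^{r-1-i}$ is odd. For $(u,v)\in Q_i$, the number $bu+v$ is a combination of odd powers of $\beta_i$, and $u+bv$ is a combination of even powers of $\beta_i$. In each case at most $\sigma_ik+(g+1)/2$ powers can occur, with coefficients in $\{0,\dots,2M-2\}$. The number of values is at most $(2M)^{\sigma_ik+3^R}\le K^{\sigma_i}$. □

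We choose a rational $\rho>0$ so small that
$$\Big|\lambda\Big(\sum_{i>r}\rho^{\,i-r}q_i\Big)\Big|<\frac14\tag{4}$$
for every $r$, all $q_i\in Q_i$, and every $\lambda$ among the forms $\lambda_j^\pm$ and $\theta$. Let
$$\mathcal P=\Big\{p=\sum_{r=1}^{R+1}\rho^rq_r\ \Big|\ q_r\in Q_r\Big\}.$$
All these forms take integer values on the sets $Q_r$. By (4), the points of $\mathcal P$ are ordered along the $\theta$ axis lexicographically by $(\theta(q_1),\dots,\theta(q_{R+1}))$. In particular, $p$ determines its *letters* $q_1,\dots,q_{R+1}$.

For $q\in Q_r$ and a rational $\xi$, define the half-planes
$$T_r^\pm(\xi,q)=\Big\{\lambda_r^\pm>\xi+\rho^r\big(\lambda_r^\pm(q)-\tfrac12\big)\Big\}.$$

**Lemma 5.3** (checking one letter)**.** *Let $p\in\mathcal P$ and $\xi^\pm=\sum_{i<r}\rho^i\lambda_r^\pm(q_i)$. Then $p\in T_r^+(\xi^+,q)\cap T_r^-(\xi^-,q)$ if and only if $q=q_r$.*

*Proof.* By (4), the condition $p\in T_r^\pm(\xi^\pm,q)$ reads $\lambda_r^\pm(q_r-q)+\frac12+\delta>0$ for some $|\delta|<\frac14$. By integrality this is equivalent to $\lambda_r^\pm(q_r-q)\ge0$. Now apply Lemma 5.2(a). □

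### 5.2. The readers

A *code of order $r$* is a sequence $h=(h_1,\dots,h_r)$ of maps $h_i:Q_i\to H_i$ with $|H_i|\le K^{\kappa_i}$. For $p\in\mathcal P$ we write $h(p)=(h_1(q_1),\dots,h_r(q_r))$.

A *reader* for $h$ is an acyclic weighted graph without parallel arcs. It has a *root* and distinct *terminals* indexed by $H_1\times\dots\times H_r$. It must satisfy the following condition: at every $p\in\mathcal P$, the only terminal accessible from the root by open arcs is $h(p)$, and this terminal is accessible.

If all the arcs are reversed and their weights are kept, we obtain a *reversed reader*. In it the root is accessible at $p$ from the terminal $h(p)$ and from no other terminal.

Put
$$\Phi_r=\sum_{i\le r}\kappa_i+\Big\lceil\frac r{3J+1}\Big\rceil,\qquad\Psi_r=\sum_{i\le r}\sigma_i+\Big\lceil\frac r{3J+1}\Big\rceil.$$

**Lemma 5.4** (size of a reader)**.** *Every code of order $r\le R+1$ has a reader with at most $5^rK^{\Phi_r}$ nodes and at most $7^rK^{\Psi_r+2J}$ arcs. Each arc is open in a half-plane of the form $T_i^\pm(\xi,q)$.*

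*Proof.* We use induction on $r$. For $r=0$ we take a single node, which is both root and terminal. Let $r\ge1$, and let $r'$ be the last large level before $r$, or $0$ if there is none.

*Splitting the projections.* For each sign we define a code $\alpha^\pm$ of order $r-1$ and a code $\gamma^\pm$ of order $r'$. Lemma 5.2(b) allows the following choices.

* On a small level $i<r$, let $\alpha_i^\pm=\lambda_r^\pm$, which takes at most $K$ values. If $i\le r'$, let $\gamma_i^\pm$ have a single value.
* On a large level $i<r$, label the at most $K^{2J}$ values of $\lambda_r^\pm$ by distinct pairs from $\{1,\dots,K^J\}^2$. Let $\alpha_i^\pm$ and $\gamma_i^\pm$ be the two components of the label.

The pair $(\alpha^\pm(p),\gamma^\pm(p))$ determines $\lambda_r^\pm(q_i)$ for all $i<r$. So there are rational-valued functions $\xi^\pm(\cdot,\cdot)$ with
$$\xi^\pm(\alpha^\pm(p),\gamma^\pm(p))=\sum_{i<r}\rho^i\lambda_r^\pm(q_i)\qquad(p\in\mathcal P).\tag{5}$$
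On pairs that do not come from a point of $\mathcal P$ they are set to $0$.

*Construction.* We take the following disjoint pieces.

* $\mathcal A$ is a reader for $\alpha^+$. Its root is the root of the new reader.
* For each $q\in Q_r$, the piece $\mathcal B_q$ consists of a reversed reader for $\gamma^+$ and a reader for $\gamma^-$, with their roots identified.
* For each $\eta\in H_r$, the piece $\mathcal C_\eta$ consists of a reversed reader for $\alpha^-$ and a reader for $(h_1,\dots,h_{r-1})$, with their roots identified. The terminal $x$ of the latter is the terminal $(x,\eta)$ of the new reader.

For every $q\in Q_r$ we add two families of arcs.

1. From each terminal $x$ of $\mathcal A$ to each $\gamma^+$-terminal $z$ of $\mathcal B_q$ there is an arc open in $T_r^+(\xi^+(x,z),q)$.
2. From each $\gamma^-$-terminal $z$ of $\mathcal B_q$ to each $\alpha^-$-terminal $x$ of $\mathcal C_{h_r(q)}$ there is an arc open in $T_r^-(\xi^-(x,z),q)$.

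The resulting graph is acyclic and has no parallel arcs.

*Correctness.* A path from the root to a terminal passes through $\mathcal A$, one piece $\mathcal B_q$ and the piece $\mathcal C_{h_r(q)}$. In each of the last two pieces it passes through the identified root. By induction, its parts inside the pieces can be open at $p$ exactly when it uses the terminals
$$\alpha^+(p),\quad\gamma^+(p),\quad\gamma^-(p),\quad\alpha^-(p)$$
and ends at $(h_1(q_1),\dots,h_{r-1}(q_{r-1}),h_r(q))$. By (5) and Lemma 5.3, its two connecting arcs are then both open if and only if $q=q_r$. So the terminal $h(p)$ is accessible, and no other terminal is.

*Size.* We used at most $3K^{\kappa_r}$ readers of order $r-1$ and at most $2K^{2\sigma_r}$ readers of order $r'$. We have
$$\Psi_r-\Psi_{r'}\ \ge\ \Phi_r-\Phi_{r'}\ \ge\ 2\sigma_r.\tag{6}$$
Indeed, $\Phi_r-\Phi_{r'}$ is at least $2$ if $r$ is small, and it equals $3J+J+1$ if $r$ is large. By (6), the number of nodes is at most
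$$3K^{\kappa_r}\cdot5^{r-1}K^{\Phi_{r-1}}+2K^{2\sigma_r}\cdot5^{r'}K^{\Phi_{r'}}\le5^rK^{\Phi_r}.$$
In the same way, the pieces contain at most $5\cdot7^{r-1}K^{\Psi_r+2J}$ arcs. The number of connecting arcs is at most
$$2K^{2\sigma_r}K^{\sigma_1+\dots+\sigma_{r-1}}\le2K^{\Psi_r+2J}.$$
Adding the two estimates completes the induction. □

### 5.3. Proof of Theorem 5.1

Take the code of order $R+1$ that has a single value on each of the levels $1,\dots,R$, and for which
$$h_{R+1}(0,0)=h_{R+1}(2,2)=1,\qquad h_{R+1}(1,1)=0.$$
Let $\Gamma$ be its reader. The source $s_0$ is the root, and the sink $t_0$ is the terminal with last component $1$.

Fix $q_1,\dots,q_R$. The three points of $\mathcal P$ with these letters have the same height $y$ and abscissae $\theta_0<\theta_1<\theta_2$. The sink is accessible at the first and third points, but not at the second. So
$$W(\theta_0)>y,\qquad W(\theta_1)\le y,\qquad W(\theta_2)>y.$$
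Hence $W$ is not concave on $[\theta_0,\theta_2]$, and it has a convex breakpoint inside this interval. By the lexicographic order, different choices of $q_1,\dots,q_R$ give disjoint intervals. Since $\sigma_1+\dots+\sigma_R=5J^2$, there are at least $M^{10kJ^2}$ convex breakpoints.

By Lemma 5.4, the graph has at most $2(R+1)$ slopes, at most $5^{R+1}K^{4J^2+J+2}$ nodes and at most $7^{R+1}K^{5J^2+3J+2}$ arcs. We fix first $J$ and then $k$ so large that
$$\frac{10kJ^2}{(k+3^R)(5J^2+3J+2)}>2-\varepsilon.$$
Given $E$, we take the greatest $M$ for which the bound on the number of arcs is at most $E$. This bound is then $\Theta(E)$, with constants depending only on $J$ and $k$. So, for large $E$, there are at least $E^{2-\varepsilon}$ convex breakpoints. Finally,
$$\frac{4J^2+J+2}{5J^2+3J+2}<\frac45,$$
so for large $E$ there are at most $E^{4/5}$ nodes. □

## 6. The lower bound for IMF∞

We now turn $\Gamma$ into a network with a flow. The first step places copies of the construction along a convex curve, as in Eppstein's packing argument [8, Sect. 5]. A family of cuts is called *complete* if it contains an optimal cut for every $\theta\in(0,1]$.

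**Lemma 6.1** (from graphs to networks)**.** *Let $\varepsilon$, $C$ and $E$ be as in Theorem 5.1, and let $D\ge1$ be an integer. There are acyclic networks $G_1$ and $G_2$, with integer capacities and integer feasible flows, such that:*

*(a) $G_1$ has at most $3E+2$ nodes and $(D+8)E$ arcs, and its function $d_1$ has at least $DE^{2-\varepsilon}$ breakpoints;*

*(b) $G_2$ has at most $E^{4/5}+2$ nodes and $(D+2)E$ arcs, and its function $d_2$ has at least $DE^{2-\varepsilon}$ breakpoints;*

*(c) if $D=1$, the networks have no parallel arcs, and in each of these two problems every complete family has at least $E^{2-\varepsilon}/(C+2)$ cuts.*

*Proof. Step 1: repetition.* Rescale $\theta$ so that all breakpoints of $W$ lie in $(-\frac14,\frac14)$. Replace every arc $e$ by $D$ parallel arcs with weights
$$w_e(\theta-j)+L(2j\theta-j^2),\qquad j=0,\dots,D-1.$$
If $|\theta-j|\le\frac14$ and $i\ne j$, then
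$$(2j\theta-j^2)-(2i\theta-i^2)=(\theta-i)^2-(\theta-j)^2\ge\tfrac12.$$
So, for a large rational $L$, copy $j$ of every arc is its heaviest copy on this interval. There the new bottleneck function equals $W(\theta-j)$ plus a linear function. It therefore has at least $DE^{2-\varepsilon}$ convex breakpoints.

*Step 2: normalization.* An affine change of $\theta$ moves these breakpoints into $(0,1)$. Adding the same linear function to all weights does not affect them. We first use this to make all slopes negative, and denote them by $-f(a)$. Let $F=\sum_af(a)$. We then add a constant so that all weights exceed $F$ on $[0,1]$.

The weights are now $c(a)-\theta f(a)$ with $0<f(a)<c(a)$. After scaling, all the data are integers. Let $\Gamma_2$ be this graph, let $W^*>F$ be its bottleneck function on $[0,1]$, and let $U=\max_ac(a)$.

*Step 3: subdivision.* For every arc $e=(x,x')$ of $\Gamma$, add two nodes $e'$ and $e''$. Let the $D$ copies of $e$ go from $e'$ to $e''$. Add the arcs $(x,e')$ and $(e'',x')$, with flow $0$ and capacity $U$. The resulting graph $\Gamma_1$ also has bottleneck function $W^*$ on $[0,1]$.

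*Step 4: balancing.* The network $G_i$ is obtained from $\Gamma_i$ by adding a source $s$, a sink $t$, and arcs $(s,x)$ and $(x,t)$ for every node $x$. The flow on $(s,x)$ is the total flow leaving $x$ in $\Gamma_i$. The flow on $(x,t)$ is the total flow entering $x$ in $\Gamma_i$. The arcs $(s,s_0)$ and $(t_0,t)$ get capacity $U+F$, and the other new arcs get capacity $F$. The flow is feasible, and the bounds on the numbers of nodes and arcs follow by counting.

We claim that $d_i=W^*$ in $G_i$. Every path from $s_0$ to $t_0$ in $\Gamma_i$ extends by the arcs $(s,s_0)$ and $(t_0,t)$, whose prices are at least $U$. By (3), this gives $d_i\ge W^*>F$.

Conversely, consider a simple residual path from $s$ to $t$ whose prices all exceed $F$. It starts with $(s,s_0)$, ends with $(t_0,t)$, and in between uses only residual arcs arising from $\Gamma_i$. None of these is a backward arc:

* In $G_2$, backward arcs have price at most $F$.
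* In $G_1$, the backward arcs arising from $\Gamma_1$ have the form $(e'',e')$. The only arc of $\Gamma_1$ leaving $e''$ carries no flow, so the path can enter $e''$ only from $e'$. Being simple, it cannot return to $e'$.

So the middle part is a path in $\Gamma_i$, and $d_i\le W^*$. This proves the claim, and with it (a) and (b).

For (c), let $D=1$, so that no parallel arcs have been created. Suppose that a cut $S$ is optimal at a convex breakpoint of $d_i$. We have $g_S\ge d_i$ everywhere, with equality at that point, so the point is a breakpoint of $g_S$ too.

The function $g_S$ is convex and exceeds $F$. Its pieces are therefore prices of forward arcs of $\Gamma_i$, of $(s,s_0)$ or of $(t_0,t)$. These prices have at most $C+3$ slopes. So one cut is optimal at no more than $C+2$ of the convex breakpoints. □

**Theorem 6.2** (lower bound for IMF∞)**.** *For every $\varepsilon>0$ there is $n_0$ such that, for all $m\ge n\ge n_0$, some acyclic network with at most $n$ nodes and $m$ arcs has a feasible flow for which $d_1$ has at least $m\cdot n^{1-\varepsilon}$ breakpoints. For $m=n$ the network can be chosen without parallel arcs, and so that every complete family has at least $m^{2-\varepsilon}$ cuts.*

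*Proof.* We may assume $\varepsilon<1$. Apply Lemma 6.1(a) with $\varepsilon/2$ in place of $\varepsilon$, and with
$$E=\lfloor n/16\rfloor,\qquad D=\lfloor m/(2E)\rfloor.$$
Then $3E+2\le n$, $(D+8)E\le m$ and $DE\ge m/4$. The number of breakpoints is at least $\frac m4E^{1-\varepsilon/2}$, which exceeds $m\cdot n^{1-\varepsilon}$ for large $n$. For $m=n$, take $D=1$ instead and use also Lemma 6.1(c). □

So the bound $m(n-1)$ is tight up to a factor $n^{o(1)}$. Also, no algorithm can list the breakpoints in $O(m^{2-\varepsilon})$ time. If the exponent of matrix multiplication is $2$, the algorithm of Section 3 therefore has the best possible exponent in $m$.

## 7. The case when the lower bounds can also be modified

In IMF∞ the backward arcs have infinite price. This forced the subdivision in Step 3, which creates two nodes for every arc of $\Gamma$. In IMF∞2 the subdivision is unnecessary, and the small number of nodes in Theorem 5.1 can be exploited.

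**Theorem 7.1** (lower bound for IMF∞2)**.** *For every $\varepsilon>0$ there is $n_0$ such that, for all $m\ge n\ge n_0$, some acyclic network with at most $n$ nodes and $m$ arcs has a feasible flow for which $d_2$ has at least $m\cdot\min\{m,n^{5/4}\}^{1-\varepsilon}$ breakpoints. For $m\le n^{5/4}$ the network can be chosen without parallel arcs, and so that every complete family has at least $m^{2-\varepsilon}$ cuts.*

*Proof.* Again let $\varepsilon<1$. Apply Lemma 6.1(b) with $\varepsilon/2$ in place of $\varepsilon$, and with
$$E=\lfloor\min\{m,n^{5/4}\}/4\rfloor,\qquad D=\lfloor m/(2E)\rfloor.$$
For large $n$ we have $E^{4/5}+2\le n$, $(D+2)E\le m$ and $DE\ge m/4$. So there are at least $\frac m4E^{1-\varepsilon/2}$ breakpoints, which suffices. If $m\le n^{5/4}$, take $D=1$ instead and use also Lemma 6.1(c). □

For $m=\lfloor n^{5/4}\rfloor$, IMF∞ always has fewer than $n^{9/4}$ breakpoints, while IMF∞2 can have $n^{5/2-o(1)}$. The two problems are thus separated by a polynomial factor, even without parallel arcs.

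A minimum flow from $s$ to $t$ is a maximum flow from $t$ to $s$. If flows of negative value are admitted, as in [3], then the results for IMF∞2 also hold for the inverse minimum flow problem under $l_\infty$ norm.

## 8. Conclusion

When the given flow is scaled, the $l_1$ inverse maximum flow problem is solved by a single cut, while the $l_\infty$ problems can require $m^{2-o(1)}$ cuts. With parallel arcs allowed, the worst-case number of breakpoints of IMF∞ is $m\cdot n^{1-o(1)}$ for all $m\ge n$. For IMF∞2 it is $m^{2-o(1)}$ when $n\le m\le n^{5/4}$. All the breakpoints can be found in $O(m^{2+\varepsilon}n^{0.372})$ time.

Two cases remain open. For IMF∞2 with $m>n^{5/4}$, there is a gap between $m\cdot n^{5/4-o(1)}$ and $O(m\cdot\min\{m,n^2\})$. For IMF∞ in dense networks without parallel arcs, we do not know whether the bound $m(n-1)$ can be approached.

## References

[1] J. Balogh, O. Regev, C. Smyth, W. Steiger and M. Szegedy, Long Monotone Paths in Line Arrangements, *Discrete Comput. Geom.* **32** (2004) 167–176.

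[2] B. Chazelle, Cutting Hyperplanes for Divide-and-Conquer, *Discrete Comput. Geom.* **9** (1993) 145–158.

[3] A. Deaconu, The Inverse Maximum Flow Problem Considering $l_\infty$ Norm, *RAIRO-Oper. Res.* **42** (2008) 401–414.

[4] A. Deaconu, The Inverse Maximum Flow Problem with Lower and Upper Bounds for the Flow, *Yugosl. J. Oper. Res.* **18** (2008) 13–22.

[5] T.K. Dey, Improved Bounds for Planar $k$-Sets and Related Problems, *Discrete Comput. Geom.* **19** (1998) 373–382.

[6] J. Edmonds and D.R. Fulkerson, Bottleneck Extrema, *J. Combin. Theory* **8** (1970) 299–306.

[7] D. Eppstein, Geometric Lower Bounds for Parametric Matroid Optimization, *Discrete Comput. Geom.* **20** (1998) 463–476.

[8] D. Eppstein, A Stronger Lower Bound on Parametric Minimum Spanning Trees, arXiv:2105.05371 (2021).

[9] D. Fernández-Baca, G. Slutzki and D. Eppstein, Using Sparsification for Parametric Minimum Spanning Tree Problems, *Nordic J. Comput.* **3** (1996) 352–366.

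[10] M.J. Fischer and A.R. Meyer, Boolean Matrix Multiplication and Transitive Closure, *Proc. 12th Symp. on Switching and Automata Theory* (1971) 129–131.

[11] D. Gusfield, Bounds for the Parametric Minimum Spanning Tree Problem, *Congr. Numer.* **26** (1980) 173–181.

[12] J. Matoušek, Lower Bounds on the Length of Monotone Paths in Arrangements, *Discrete Comput. Geom.* **6** (1991) 129–134.

[13] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New Bounds for Matrix Multiplication: from Alpha to Omega, *Proc. 35th ACM-SIAM Symp. on Discrete Algorithms* (2024).

[14] C. Yang, J. Zhang and Z. Ma, Inverse Maximum Flow and Minimum Cut Problems, *Optimization* **40** (1997) 147–170.
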